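# THE RATE OF CONVERGENCE OF THE WEAK CHEBYSHEV GREEDY ALGORITHM IN $H_1(\mathbb T)$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Weak Chebyshev Greedy Algorithm with constant weakness $t$ is known to converge for the trigonometric system in the Hardy space $H_1(\mathbb T)$. We find its rate. After $\exp(700N^2/t)$ steps the error is at most eight times the error of best approximation by polynomials of degree less than $N$, and the order $N^2/t$ is sharp. On the unit ball of the functions with $r$-th derivative in $H_1(\mathbb T)$, the worst error after $m$ steps has order $(1+t\log m)^{-r/2}$. For the weakness sequence $t_k=(\log(k+2))^{-\gamma}$ the algorithm always converges if $0\le\gamma<1$, and it can diverge if $\gamma>1$.

## CONTENTS

1. Introduction
2. An upper estimate for the WCGA
3. Polynomials which delay the WCGA
4. Rate of approximation
5. Convergence results for weakness sequences

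## 1. INTRODUCTION

This paper is about greedy $m$-term trigonometric approximation in the Hardy space $H_1=H_1(\mathbb T)$. We ask how fast the Weak Chebyshev Greedy Algorithm converges there.

We regard $H_1$ as a real Banach space with the $L_1$ norm $\|\cdot\|$, and we use the dictionary
$$\mathcal T:=\{\pm z^k,\ \pm iz^k: k\ge0\}.$$
A nonzero $g\in H_1$ vanishes only on a null set, so it has a unique norming functional,
$$F_g(\phi)=\Re\int\overline{\operatorname{sgn}g}\,\phi .$$
For a weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset(0,1]$, the algorithm, which is due to Temlyakov [11], reads as follows.

**Weak Chebyshev Greedy Algorithm (WCGA).** Put $f_0:=f$. For $m=1,2,\dots$ proceed in three steps.

1). Select $\varphi_m\in\mathcal T$ with
$$F_{f_{m-1}}(\varphi_m)\ge t_m\sup_{g\in\mathcal T}F_{f_{m-1}}(g).$$

2). Let $\Phi_m$ be the real span of $\varphi_1,\dots,\varphi_m$, and let $G_m$ be a best approximant to $f$ from $\Phi_m$.

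3). Put $f_m:=f-G_m$.

If a residual vanishes, we stop and set the later residuals equal to zero. A sequence of admissible choices is called a *realization*. If $t_k=t$ for all $k$, we speak of *weakness $t$*.

For the trigonometric system in $L_p$, $1<p<\infty$, the algorithm is efficient. Temlyakov [12] proved that
$$\|f_m\|_p\le C\sigma_k(f)_p\qquad\text{for } m\ge C(p,t)\,k^{\max(1,p'-1)}\log(k+1),\tag{1}$$
where $\sigma_k$ is the error of best $k$-term approximation. Refinements appear in [3, 5]. These results rely on uniform smoothness. Smoothness alone does not even guarantee convergence [2].

The space $H_1$ is smooth, but it is not reflexive. Dilworth, Kutzarova and Temlyakov [4, Theorem 3.7] proved that the WCGA with weakness $t$ nevertheless converges in $H_1$ for $\mathcal T$. They used weak-star compactness and a theorem of Newman [8], and the argument gives no estimate. To our knowledge no rate has been found since.

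In Section 2 we prove a quantitative form of their theorem. Let $E_N(f)$ be the distance in $H_1$ from $f$ to the polynomials of degree less than $N$.

**Theorem 2.5.** *Let $f\in H_1$ and $N\ge1$. If $\sum_{k=1}^m\exp(-700N^2/t_k)\ge1$, then every realization satisfies $\|f_m\|\le8E_N(f)$.*

Thus $m$ steps with weakness $t$ are as good as polynomials of degree about $\sqrt{t\log m}$. In Sections 3 and 4 we show that this is the true order. For an integer $r\ge1$, let $W^r$ consist of those $f\in H_1$ for which $f^{(r-1)}$ is absolutely continuous on $\mathbb T$ and $\|f\|+\|f^{(r)}\|\le1$. Derivatives are taken with respect to $\theta$, where $z=e^{i\theta}$.

**Theorem 4.3.** *There are constants $c_r,C_r>0$ such that, for all $m\ge1$ and $0<t\le1$,*
$$c_r(1+t\log m)^{-r/2}\le\sup\|f_m\|\le C_r(1+t\log m)^{-r/2}.$$
*The supremum is over $f\in W^r$ and over realizations with weakness $t$. For $t=1$ and each $m$, there is $f\in W^r$ for which every realization obeys the lower bound.*

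By comparison, linear methods approximate $W^r$ with error $O(m^{-r})$. We also show that degree cannot be replaced by sparsity: in $H_1$ there is no analogue of (1), however many steps are allowed.

Section 5 treats weakness sequences which tend to zero. In $L_p$ the algorithm converges whenever $\sum t_k^{\max(2,p')}=\infty$ [11]. In $H_1$ the threshold is logarithmic. The algorithm converges if $\sum e^{-C/t_k}=\infty$ for every $C>0$, and it can diverge if $\tau$ is nonincreasing and $\sum t_k/k<\infty$. These conditions leave a gap, which contains the case $t_k\asymp1/\log k$.

We close with some notation. Integrals without limits are taken over $\mathbb T$ with respect to normalized Lebesgue measure. The measure of $\Omega\subseteq\mathbb T$ is $|\Omega|$, and its complement is $\Omega^c$. We put $\operatorname{sgn}w=w/|w|$ and $\operatorname{sgn}0=0$. For complex $a\ne0$ and $w$ we shall use the elementary inequalities
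$$|a+w|-\Re\big(\overline{\operatorname{sgn}a}\,(a+w)\big)\le\min\Big(2|w|,\frac{|w|^2}{2|a|}\Big),\tag{2}$$
$$|\operatorname{sgn}(a+w)-\operatorname{sgn}a|\le\frac{2|w|}{|a|},\qquad |a|-\Re a\ge\frac{(\Im a)^2}{2|a|}.\tag{3}$$

## 2. AN UPPER ESTIMATE FOR THE WCGA

We follow the descent scheme of [11, 12]. In place of the modulus of smoothness we use a bound for the set on which the residual is small. That bound comes from Jensen's inequality, as in the classical Khinchin–Ostrowski theorem. We need two standard facts.

*Fact 2.1.* If $f_m\ne0$, then $F_{f_m}$ vanishes on $\Phi_m$ (see the proof of [4, Lemma 2.1]).

*Fact 2.2.* (see [6]) Let $P_\zeta$ be the Poisson kernel at a point $\zeta$ of the open disc. Every $g\in H_1$ satisfies $\log|g(\zeta)|\le\int P_\zeta\log|g|$. Every bounded positive function with integrable logarithm is the modulus of a unique outer function $h\in H_\infty$ with $h(0)>0$.

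Fix $N\ge1$. The de la Vallée Poussin operator $V$ multiplies $\hat g(k)$ by $1$ for $0\le k\le N$, by $2-k/N$ for $N<k<2N$, and by $0$ for $k\ge2N$. Its norm on $H_1$ is at most $3$, so $\|f-Vf\|\le4E_N(f)$.

**Lemma 2.3.** *If $g\in H_1$, $\|g\|=1$ and $\|Vg\|\ge1/2$, then $\int\log^+(1/|g|)\le20N$.*

*Proof.* Let $\rho=1-1/(2N)$, $g_\rho(z)=g(\rho z)$ and $q=Vg$. The integral means of the polynomial $z^{2N}q(1/z)$ increase with the radius. Hence $\|q_\rho\|\ge\rho^{2N}\|q\|\ge1/8$. Since $q_\rho=V(g_\rho)$, we get $\|g_\rho\|\ge1/24$.

The function $A(\zeta)=1+\int P_\zeta|g|$ has mean $2$ on the circle $|\zeta|=\rho$. So $|g(\zeta)|\ge A(\zeta)/48$ at some point of this circle. Fix such a point and write $A=A(\zeta)$. We have $\int P_\zeta\log^+(|g|/A)\le1$, and Fact 2.2 gives
$$\int P_\zeta\log^+(A/|g|)\le1+\log48<5.$$
The lemma follows because $A\ge1$ and $P_\zeta\ge1/(4N)$. $\square$

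Consider the real coordinates of $f$ along those of the $4N$ vectors $z^k,iz^k$ $(0\le k<2N)$ which are not in $\Phi_m$. Let $\gamma_m$ be their largest absolute value, or $0$ if there are no such vectors.

**Lemma 2.4.** *Suppose that $\|f_m\|>8E_N(f)$. Then $\gamma_m\le\|f_m\|\le8N\gamma_m$, and*
$$\|f_{m+1}\|\le\big(1-e^{-650N^2/t_{m+1}}\big)\|f_m\|.$$

*Proof.* We may assume that $\|f_m\|=1$. Write $F=F_{f_m}$ and $t=t_{m+1}$. The coordinates defining $\gamma_m$ are also coordinates of $f_m$, so $\gamma_m\le1$. By Fact 2.1 we have $F(f)=1$ and
$$\tfrac12\le1-4E_N(f)\le F(Vf)\le4N\gamma_m\sup_{g\in\mathcal T}F(g).$$
This gives both $1\le8N\gamma_m$ and $F(\varphi_{m+1})\ge\beta:=t/(8N)$.

Since $V\Phi_m\subseteq\Phi_m$, we also have $F(Vf_m)=F(Vf)\ge1/2$. So Lemma 2.3 applies to $f_m$. With $\delta=e^{-80N/\beta}$ it gives $|\{|f_m|<\delta\}|\le\beta/4$. By (2), for $\lambda>0$,
$$\|f_{m+1}\|\le\|f_m-\lambda\varphi_{m+1}\|\le1-\lambda\beta+\frac{\lambda\beta}2+\frac{\lambda^2}{2\delta}.$$
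For $\lambda=\beta\delta/2$ the right side equals $1-\beta^2\delta/8$, and
$$\frac{\beta^2\delta}8=\frac{t^2}{512N^2}e^{-640N^2/t}\ge e^{-650N^2/t}.\qquad\square$$

**Theorem 2.5.** *Let $f\in H_1$ and $N\ge1$. If $\sum_{k=1}^m\exp(-700N^2/t_k)\ge1$, then every realization satisfies $\|f_m\|\le8E_N(f)$.*

*Proof.* Suppose not. Then Lemma 2.4 applies to $f_0,\dots,f_m$. Put $\eta_k=e^{-650N^2/t_k}$, so that $\eta_k\le\log(\|f_{k-1}\|/\|f_k\|)$ for $1\le k\le m$.

The numbers $\gamma_0\ge\dots\ge\gamma_m>0$ take at most $4N$ values. While $\gamma_k$ keeps a value $\gamma$, the norms $\|f_k\|$ stay in $[\gamma,8N\gamma]$. So the $\eta_k$ with $\gamma_{k-1}=\gamma_k=\gamma$ add up to at most $\log8N$. Fewer than $4N$ indices have $\gamma_{k-1}\ne\gamma_k$. Thus
$$\sum_{k=1}^m\eta_k\le4N(1+\log8N)<e^{50N^2}.$$
But the hypothesis implies that this sum is at least $e^{50N^2}$. $\square$

## 3. POLYNOMIALS WHICH DELAY THE WCGA

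All our lower bounds use one idea. Suppose that $h$ is very small on a set $\Omega$, and add to $h$ a small polynomial which dominates it there. On $\Omega$, the sign of the residual is then governed by this polynomial. We arrange that the algorithm removes the terms of the polynomial one by one, while leaving $h$ almost untouched.

Throughout this section $M\ge M_0$ is an integer, where $M_0$ is a sufficiently large absolute constant. Put
$$\rho=M^{-110/M},\qquad a_k=\max(\rho^k-\rho^M,0),\qquad u_M(z)=\sum_{k=0}^{M-1}a_kz^{2k+1}.$$
Note that $1-\rho\ge1/M$. For $n\ge0$ and $0\le s<1$ let
$$\Gamma_{n,s}(z):=\bar z\operatorname{sgn}(z^{2n+2}-s)=\sum_{j\in\mathbb Z}c_jz^{(2n+2)j-1}.\tag{4}$$
The $c_j$ are the Fourier coefficients of $\operatorname{sgn}(z-s)$. They are real, and
$$\sum_jc_j^2=1,\qquad |c_j|\le1/|j|\quad(j\ne0),\qquad c_1\ge2/\pi.\tag{5}$$
The second property holds because $\operatorname{sgn}(z-s)$ has total variation $2\pi$. For the third, $c_1$ is the mean of $(1-s\cos\theta)/|1-se^{i\theta}|$, which decreases to $|\sin(\theta/2)|$ almost everywhere as $s\uparrow1$.

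The next lemma combines two classical devices. One is the best $L_1$ approximation of the Cauchy kernel, studied by Al'per [1] (see also [9]). The other is the positivity of cosine series with convex coefficients [13, Ch. V].

**Lemma 3.1.** *Let $0\le n<M$. There are $s\in[0,1-1/M]$, a continuous function $v$, and $q$ in the real span of $z,z^3,\dots,z^{2n-1}$ such that*
$$\operatorname{sgn}v=\Gamma_{n,s},\qquad M^{-3}\le|v|\le M^3,\qquad\|\rho^{-n}(u_M-q)-v\|_\infty\le M^{-51}.$$

*Proof.* First let $n\le M/2$. Take $s=\rho^{n+1}$ and
$$v(z)=\frac{\bar z\,(z^{2n+2}-s)}{1-s^2}\sum_{k\in\mathbb Z}\rho^{|k|}z^{2k}.$$
The sum is a Poisson kernel, so $\operatorname{sgn}v=\Gamma_{n,s}$ and $1/(4M)\le|v|\le2M^2$. The coefficient of $z^{2k+1}$ in $v$ is $(\rho^{|k-n|}-s\rho^{|k+1|})/(1-s^2)$. It equals $0$ for $k<0$ and $\rho^{k-n}$ for $k\ge n$. Choose $q$ to match the coefficients with $0\le k<n$. The error is then at most
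$$\rho^{-n}\sum_{k\ge n}(\rho^k-a_k)\le2M\rho^{M/2}=2M^{-54}.$$

Now let $n>M/2$. Take $s=0$ and
$$v(z)=\rho^{-n}z^{2n+1}W(z^2),\qquad W(z)=\sum_{|k|<M-n}a_{n+|k|}z^k.$$
Since $M-n<n$, the polynomial $q=u_M-\rho^nv$ lies in the required span, and the error is zero. The sequence $(a_k)$ is convex. Summation by parts gives
$$W=\sum_{j\ge0}(j+1)(a_{n+j}-2a_{n+j+1}+a_{n+j+2})K_j,$$
where $K_j\ge0$ are the Fejér kernels and $K_0=1$. The first term shows that $W\ge\rho^n(1-\rho)^2$. Hence $\operatorname{sgn}v=\Gamma_{n,0}$ and $M^{-2}\le|v|\le2M$. $\square$

**Lemma 3.2.** *Let $\Gamma(z)=\Gamma_{n,s}(z^L)$, where $L$ is a positive integer and $s\le1-1/M$. Let $p$ be a polynomial of degree less than $(2n+1)L$ with at most $2M$ terms. Then*
$$\int\bar\Gamma p=0\qquad\text{and}\qquad\int\big(\Im(\bar\Gamma p)\big)^2\ge\frac{\|p\|_\infty^2}{16M^3}.$$

*Proof.* The first assertion follows from (4). Next,
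$$|z^{(2n+2)L}-s|\,\bar\Gamma p=\bar z^{(2n+1)L}p-sz^Lp.$$
The function $\bar z^{(2n+1)L}p$ has only negative frequencies, and $z^Lp$ has only positive ones. So the imaginary part of each has $L_2$ norm $\|p\|_2/\sqrt2$. It follows that $2\|\Im(\bar\Gamma p)\|_2\ge(1-s)\|p\|_2/\sqrt2$. Finally, $\|p\|_\infty^2\le2M\|p\|_2^2$. $\square$

The following lemma identifies the sign of the residual after a Chebyshev step.

**Lemma 3.3.** *Put $\varepsilon=M^{-50}$. Let $Y$ be a finite-dimensional real subspace of $C(\mathbb T)$, and let $\Omega\subseteq\mathbb T$ be measurable. Let $h,v,e\in L_1$, with $M^{-3}\le|v|\le M^3$ and $|e|\le\varepsilon$. Define $\Psi=1_\Omega\operatorname{sgn}v+1_{\Omega^c}\operatorname{sgn}h$, and suppose that*

(i) *$|h|\le\varepsilon$ on $\Omega$, and $|\{z\notin\Omega:|h(z)|<1/\varepsilon\}|\le\varepsilon$;*

(ii) *$|\int\bar\Psi p|\le\varepsilon\|p\|_\infty$ for all $p\in Y$;*

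(iii) *$\int_\Omega(\Im(\bar\Psi p))^2\ge M^{-5}\|p\|_\infty^2$ for all $p\in Y$.*

*If $p\in Y$ minimizes $\|h+v+e+p\|$, then $\|p\|_\infty<M^{-15}$ and*
$$\|\operatorname{sgn}(h+v+e+p)-\Psi\|\le M^{-10}.$$

*Proof.* Put $g_p=h+v+e+p$ and $B(p)=\int\big(|g_p|-\Re(\bar\Psi g_p)\big)$. The integrand is nonnegative. Apply (2) with $a=v$ on $\Omega$ and with $a=h$ on $\Omega^c$. By (i),
$$B(0)\le4\varepsilon+\tfrac12(M^3+\varepsilon)^2\varepsilon+2(M^3+\varepsilon)\varepsilon\le M^{-44}.$$

Suppose that $p\in Y$ and $\|p\|_\infty=M^{-15}$. On $\Omega$ we have $|g_p|\le2M^3$ and $|\Im(\bar\Psi g_p)-\Im(\bar\Psi p)|\le2\varepsilon$. So (3) and (iii) give
$$B(p)\ge\frac{\frac12M^{-35}-4\varepsilon^2}{4M^3}\ge M^{-39}.$$
By (ii),
$$\|g_p\|-\|g_0\|=B(p)-B(0)+\Re\int\bar\Psi p>0.$$
Since $p\mapsto\|g_p\|$ is convex, every minimizer has $\|p\|_\infty<M^{-15}$.

For a minimizer, (3) gives $|\operatorname{sgn}g_p-\Psi|\le3M^{-12}$ on $\Omega$. On $\Omega^c$ it gives the bound $4M^3\varepsilon$, except on a set of measure at most $\varepsilon$. Integrating, we obtain the last assertion. $\square$

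For $0<b\le1/4$ let $\Omega_b=\{e^{i\theta}:|\theta-\pi|\le\pi b\}$, an arc of measure $b$.

**Proposition 3.4.** *Let $0<t\le1$, $1/M\le b\le1/4$ and $\mu>0$. Let $L\ge M^{10}$ be an integer such that $bL$ is an integer. Let $h\in H_1$ and $S=1_{\Omega_b^c}\operatorname{sgn}h$. Suppose that*

(a) *$|h|\le\mu M^{-160}$ on $\Omega_b$, and $|\{z\notin\Omega_b:|h(z)|<\mu M^{50}\}|\le M^{-50}$;*

(b) *$|\hat S(k)|\le b/(4t)$ for $k\ge0$, and $|\hat S(k)|\le M^{-51}$ for $k\ge L/2$.*

*Then, for $f=h+\mu\,u_M(z^L)$, some realization with weakness $t$ satisfies*
$$\|f_n-h\|_\infty\le2\mu M^3\qquad(0\le n<M).\tag{6}$$
*If $t=1$, every realization does.*

*Proof.* Write $\Omega=\Omega_b$. Suppose that $n<M$ and that $\varphi_j=z^{(2j-1)L}$ for $1\le j\le n$. We prove (6) for this $n$. We also show that $z^{(2n+1)L}$ is an admissible next choice, and the only one if $t=1$. The proposition then follows by induction.

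Take $s$ and $v$ from Lemma 3.1, and put $\lambda=\mu\rho^n\in[\mu M^{-110},\mu]$. Then $f_n/\lambda$ is an element of least norm in
$$h/\lambda+v(z^L)+e+\Phi_n,\qquad\text{where }\|e\|_\infty\le M^{-51}.$$
We check the hypotheses of Lemma 3.3 with $Y=\Phi_n$. Condition (i) follows from (a). Since $bL$ is an integer, $\int_\Omega\phi(z^L)=b\int\phi$ for every integrable $\phi$. So Lemma 3.2 gives (iii), and it shows that $\Omega$ contributes nothing to the integral in (ii). By (b), the contribution of $\Omega^c$ is at most $nM^{-51}\|p\|_\infty$.

Lemma 3.3 now yields (6). It also shows that $\omega=\operatorname{sgn}f_n$ satisfies
$$\hat\omega(k)=\hat S(k)+\sum_jc_j\widehat{1_\Omega}(k-k_j)+O(M^{-10}),\qquad k_j=((2n+2)j-1)L.\tag{7}$$
Here $\widehat{1_\Omega}(0)=b$, and for $l\ne0$
$$|\widehat{1_\Omega}(l)|=\frac{|\sin\pi lb|}{\pi|l|}\le\min\Big(\frac1{|l|},\frac{\sin\pi b}\pi\Big)\le\min\Big(\frac1{|l|},\,b-b^3\Big).$$

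The $k_j$ are distinct odd multiples of $L$. By the Cauchy–Schwarz inequality, the terms of (7) with $|k-k_j|\ge L/2$ contribute $O(1/L)$. If $0\le k<L/2$, there are no other terms. If $k\ge L/2$, there is at most one other term, and it has $j\ge1$. By (5) and (b), up to errors $O(M^{-10})$ with absolute constants, we therefore have
$$\hat\omega(k_1)=c_1b,\qquad|\hat\omega(k)|\le\begin{cases}b/(4t),&0\le k<L/2,\\ \max\big(c_1(b-b^3),\,b/2\big),&k\ge L/2,\ k\ne k_1.\end{cases}$$
Now $F_{f_n}(z^k)=\Re\hat\omega(k)$ and $F_{f_n}(iz^k)=\Im\hat\omega(k)$. Since $c_1\ge2/\pi$ and $b\ge1/M$, we conclude that $F_{f_n}(z^{k_1})>tF_{f_n}(g)$ for every other $g\in\mathcal T$. As $k_1=(2n+1)L$, this completes the induction. $\square$

## 4. RATE OF APPROXIMATION

4.1. **The classes $W^r$.** We need a smooth function which is exponentially small on an arc and whose sign has small Fourier coefficients. The second property will come from van der Corput's lemma.

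*Fact 4.1.* (see [10, Ch. VIII]) Let $\Theta$ be real and smooth on a bounded open interval $I$, with $|\Theta''|\ge\Lambda>0$. If $\beta$ has bounded variation, then
$$\Big|\int_I\beta e^{i\Theta}\,dx\Big|\le C\Lambda^{-1/2}\big(\sup_I|\beta|+\operatorname{Var}_I\beta\big),$$
where $C$ is an absolute constant.

**Lemma 4.2.** *For each $r\ge1$ there are $c_0,\kappa>0$ and $C_0\ge1$ with the following property. Let $D\ge1$, $0<b\le1/4$ and $R=D\cot(\pi b/2)$. Then there is $h\in H_1\cap C^r(\mathbb T)$ such that*
$$\|h\|\ge c_0/D,\qquad\|h\|+\|h^{(r)}\|\le C_0D^{r-1},\tag{8}$$
$$|h|\le C_0e^{-R}\ \text{ on }\Omega_b,\qquad|\{z\notin\Omega_b:|h(z)|<e^{-R/4}\}|\le C_0e^{-\kappa R},\tag{9}$$
*and such that $S=1_{\Omega_b^c}\operatorname{sgn}h$ satisfies*
$$|\hat S(k)|\le C_0D^{-1}(1+k/R^4)^{-1/3}\qquad(k\ge0).\tag{10}$$

*Proof.* All constants depend only on $r$. Note that $R\ge2D$.

The Fourier transform of $e^{ix^3}$ is a multiple of the Airy function $\operatorname{Ai}(-3^{-1/3}\xi)$. This function and its derivatives decay faster than any exponential as $\xi\to-\infty$ [7, §7.6]. Multiply the transform by a smooth cutoff equal to $1$ for $\xi\le0$ and to $0$ for $\xi\ge1$. The product is the transform of a real-analytic Schwartz function $\psi$. Thus
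$$\chi(x):=e^{ix^3}-\psi(x)$$
is bounded and has spectrum in $[0,\infty)$. So it extends to a bounded analytic function in the upper half-plane. On $\mathbb R$ it is real-analytic, and $|\chi|\to1$ at infinity. Hence it has finitely many real zeros, each of finite order.

In the upper half-plane put
$$w(x)=1-\frac{x^2}{R^2},\qquad U(x)=\exp\Big(\frac{iR}\pi\log\frac{R+x}{R-x}\Big),$$
using the principal logarithm. Then $|U|\le1$. On the real line, $|U|=1$ for $|x|<R$ and $|U|=e^{-R}$ for $|x|>R$. With $l=4r+2$, define
$$g(x)=\chi(x)(1-ix)^{-3l}w(x)^lU(x),\qquad h(z)=g\Big(iD\,\frac{1-z}{1+z}\Big).$$
Then $h\in H_\infty$. On $\mathbb T$ the substitution is $x=D\tan(\theta/2)$. It takes $\Omega_b$ to $\{|x|\ge R\}$ and normalized measure to $D\,dx/(\pi(D^2+x^2))$.

*Proof of (8).* For $|x|\le1$ we have $|g|\ge c|\chi|$, which gives the lower bound. Next, $U'=2iU/(\pi w)$ away from $\pm R$. By induction, for $j\le r$,
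$$(w^lU)^{(j)}=w^{l-j}Uq_j,$$
where $q_j$ is a polynomial of degree at most $j$ with coefficients bounded independently of $R$. In particular $w^lU\in C^r(\mathbb R)$. Since $|\chi^{(j)}(x)|\le C(1+|x|)^{2j}$, we get $|g^{(j)}(x)|\le C(1+|x|)^{2r-l}$ for $j\le r$. Now $d/d\theta=\frac D2(1+x^2/D^2)\,d/dx$, so
$$|h^{(j)}|\le CD^j(1+|x|)^{4r-l}=CD^j(1+|x|)^{-2}\qquad(0\le j\le r).$$
This shows that $h$ is of class $C^r$ at $z=-1$ as well, and that $\|h^{(j)}\|\le CD^{j-1}$.

*Proof of (9).* The bound on $\Omega_b$ follows from $|U|=e^{-R}$. For $|x|<R$,
$$|g(x)|\ge(2R)^{-3l}|\chi(x)|(1-|x|/R)^l.$$
For large $R$ this is at least $e^{-R/4}$, unless $|\chi(x)|<e^{-R/16}$ or $1-|x|/R<e^{-R/(16l)}$. The exceptional $x$ form a set of measure at most $Ce^{-\kappa R}$. For bounded $R$ it suffices to increase $C_0$.

*Proof of (10).* We have
$$\hat S(k)=\int_{-R}^R\beta(x)e^{i\Theta(x)}\frac{D\,dx}{\pi(D^2+x^2)},$$
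where
$$\beta(x)=\operatorname{sgn}\frac{1-\psi(x)e^{-ix^3}}{(1-ix)^{3l}},\qquad\Theta(x)=x^3+\frac R\pi\log\frac{R+x}{R-x}-2k\arctan\frac xD.$$
The function $\beta$ depends only on $r$. It is the sign of a real-analytic function, and its derivative is integrable near infinity. So it has bounded variation on $\mathbb R$, and the whole amplitude has supremum and variation at most $C/D$.

The phase $\Theta$ is odd, and its logarithmic term is convex on $(0,R)$. With $\Lambda=1+k/R^4$ we get
$$\Theta''(x)\ge6x+\frac{4kDx}{(D^2+x^2)^2}\ge\Lambda x\qquad(0<x<R).$$
Estimate the integral trivially on $|x|\le\Lambda^{-1/3}$. On the two remaining intervals $|\Theta''|\ge\Lambda^{2/3}$, and Fact 4.1 applies. This gives (10). $\square$

**Theorem 4.3.** *There are constants $c_r,C_r>0$ such that, for all $m\ge1$ and $0<t\le1$,*
$$c_r(1+t\log m)^{-r/2}\le\sup\|f_m\|\le C_r(1+t\log m)^{-r/2}.$$
*The supremum is over $f\in W^r$ and over realizations with weakness $t$. For $t=1$ and each $m$, there is $f\in W^r$ for which every realization obeys the lower bound.*

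*Proof.* The approximants in Jackson's theorem are convolutions, so they preserve $H_1$. Hence $E_N(f)\le C(r)N^{-r}$ for $f\in W^r$. If $t\log m\ge700$, apply Theorem 2.5 with $N=\lfloor(t\log m/700)^{1/2}\rfloor$. Otherwise use $\|f_m\|\le\|f\|\le1$. This proves the upper bound.

For the lower bound let $A\ge16C_0$ be a large constant depending only on $r$. Put
$$D=A(1+t\log m)^{1/2},\qquad\frac1b=\Big\lfloor\frac D{4C_0t}\Big\rfloor,$$
and take $R$ and $h$ from Lemma 4.2. Then $b\le1/4$, $C_0/D\le b/(4t)$, and
$$R\ge\frac D{2b}\ge\frac{D^2}{16C_0t}\ge\frac{A^2(1+\log m)}{16C_0}.\tag{11}$$
In particular $R\ge\max(D,1/b)$. Set
$$\alpha=\min\Big(\frac\kappa{100},\frac1{10^4r}\Big),\qquad M=\lfloor e^{\alpha R}\rfloor,\qquad L=\frac{M^{200}}b,\qquad\mu=e^{-R/2}.$$

If $A$ is large enough, (11) gives $M>\max(m,R,M_0)$. So $b\ge1/M$ and $L\le M^{201}$. We also have
$$C_0e^{-R}\le\mu M^{-160},\qquad\mu M^{50}\le e^{-R/4},\qquad C_0e^{-\kappa R}\le M^{-50}.$$
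Thus (9) implies condition (a) of Proposition 3.4. Condition (b) follows from (10), since $k/R^4\ge M^{196}$ for $k\ge L/2$.

Let $f=h+\mu u_M(z^L)$. The second summand and its $r$-th derivative are bounded by $\mu M(2ML)^r\le1$. So $f/(3C_0D^{r-1})\in W^r$ by (8). By Proposition 3.4 some realization, and for $t=1$ every realization, satisfies
$$\|f_m\|\ge\frac{c_0}D-2\mu M^3\ge\frac{c_0}D-e^{-D/4}\ge\frac{c_0}{2D}.$$
After normalization the error is at least $c_0D^{-r}/(6C_0)$. $\square$

It follows that the order $N^2/t$ in Theorem 2.5 cannot be lowered, even if the constant $8$ is increased.

**Corollary 4.4.** *For each $K\ge1$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$, $0<t\le1$ and $1\le m\le\exp(cN^2/t)$, then $\|f_m\|>KE_N(f)$ for some $f\in H_1$ and some realization with weakness $t$.*

*Proof.* Use the function constructed above with $r=1$. It satisfies $E_N(f)\le C/N$ and $\|f_m\|\ge c'(1+cN^2)^{-1/2}$, where $C$ and $c'$ are absolute constants. Take $c$ small and $N_0$ large. $\square$

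4.2. **The class $A_1$.** Let $A_1=\{f\in H_1:\sum_k|\hat f(k)|\le1\}$. On the corresponding class in $L_p$, $2\le p<\infty$, the WCGA has error $O(m^{-1/2})$ [4, Lemma 5.1]. In $H_1$ its convergence on $A_1$ is not uniform.

**Proposition 4.5.** *Let $t=1$. There is $c>0$ such that, for each $m$, some $f\in A_1$ has $\|f_m\|\ge c$ for every realization. Moreover, for each $K$ there is $k$ such that no number of steps $m$ guarantees $\|f_m\|\le K\sigma_k(f)$ for all $f\in A_1$.*

*Proof.* Take $b=1/4$. Let $h_0(e^{i\theta})=\phi(\theta)e^{i\Lambda\theta^2}$ for $|\theta|\le\pi$, where $\phi$ is smooth, positive off $\Omega_b$ and zero on $\Omega_b$. By Fact 4.1 we can fix $\Lambda$ so that all Fourier coefficients of $\operatorname{sgn}h_0$ have modulus at most $1/32$. Normalize $\phi$ so that $\sum|\hat h_0(j)|\le1/2$, and put $c=\|h_0\|/4$.

Given $m\ge1$, take $M>\max(m,M_0)$. Choose $\mu>0$ so small that
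$$2\mu M^3\le\min(c,1/(2m)),\qquad|\{z\notin\Omega_b:|h_0(z)|<2\mu M^{50}\}|\le M^{-50}.$$
Put $h=z^Q\sum_{|j|\le Q}\hat h_0(j)z^j$. As $Q\to\infty$, $\bar z^Qh\to h_0$ uniformly. So, for large $Q$, we have $\|h\|\ge2c$, and condition (a) and the first half of (b) in Proposition 3.4 hold. By the Riemann–Lebesgue lemma, the second half of (b) holds when $L$ is a large multiple of $4$.

Then $f=h+\mu u_M(z^L)$ belongs to $A_1$, and $\|f_m\|\ge c$ by (6). Also, for every $J$,
$$\sigma_{4J+2}(f)\le\sum_{|j|>J}|\hat h_0(j)|+\frac1m.$$
Fix $J$ so that the sum is less than $c/(2K)$, and let $k=4J+2$. The second assertion follows for $m>2K/c$, and hence for all $m$, since the errors are nonincreasing. $\square$

## 5. CONVERGENCE RESULTS FOR WEAKNESS SEQUENCES

Since $E_N(f)\to0$, Theorem 2.5 has the following immediate consequence.

**Theorem 5.1.** *Suppose that $\sum_ke^{-C/t_k}=\infty$ for every $C>0$. Then $\|f_m\|\to0$ for every $f\in H_1$ and every realization.*

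To obtain divergence, we place infinitely many delaying polynomials in succession.

**Theorem 5.2.** *Suppose that $\tau$ is nonincreasing and that $\sum_kt_k/k<\infty$. Then there are $f\in H_\infty$ and a realization with $\inf_m\|f_m\|>0$.*

*Proof.* Choose $M_1\ge M_0$ with $t_{M_1}\le1/2$, and put $M_{j+1}=M_j^4$ for $j\ge1$. Let $b_1=1$, and let $b_j=\max(2t_{M_{j-1}},1/M_j)$ for $j\ge2$. For $j\ge3$, monotonicity gives
$$t_{M_{j-1}}\log M_j\le C\sum_{M_{j-2}<k\le M_{j-1}}\frac{t_k}k.$$
Therefore
$$\sum_jb_j\log M_j<\infty.\tag{12}$$

Choose odd positive integers $L_j$ with $L_{j+1}>2M_jL_j$, and let
$$\mathcal K=\{(2n+1)L_j: j\ge1,\ 0\le n<M_j\}.$$
We construct $f$ so that the algorithm may select the monomials $z^k$, $k\in\mathcal K$, in increasing order.

For $0\le n<M_j$, let $Y_{j,n}$ be the real span of the $z^k$ with $k\in\mathcal K$ and $k<(2n+1)L_j$. Its dimension is at most $2M_j$. Let $\Gamma^{j,n}(z)=\Gamma_{n,s}(z^{L_j})$, with $s$ given by Lemma 3.1 for $M=M_j$. For fixed $j$, the functions
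$$\overline{\Gamma^{j,n}}\,p,\qquad\big(\Im(\overline{\Gamma^{j,n}}\,p)\big)^2,\qquad\overline{\Gamma^{j,n}}\,z^{(2n+1)L_j},$$
where $n<M_j$, $p\in Y_{j,n}$ and $\|p\|_\infty\le1$, form an equicontinuous family. Their Riemann sums therefore converge uniformly. So there are even integers $Q_j$, each dividing the next, such that
$$\Big|\int_\Omega\phi-|\Omega|\int\phi\Big|\le M_j^{-50}\tag{13}$$
for every $\phi$ in the $j$-th family and every measurable $\Omega$ invariant under rotation by $2\pi/Q_j$.

Let $I_j$ be a set of measure $b_j$ with this invariance, with $I_1=\mathbb T$. Put $\Omega^{(j)}=\bigcup_{i\ge j}I_i$. This set has the same invariance, $|\Omega^{(j)}|\ge b_j$, and $|\Omega^{(j)}|\to0$. By (12) and Fact 2.2 there is an outer function $h\in H_\infty$ with $h(0)>0$ and
$$|h|=M_j^{-400}\quad\text{on }\Omega^{(j)}\setminus\Omega^{(j+1)}\subseteq I_j.$$
Its modulus is even, so $h(-z)=h(z)$ by uniqueness. Define
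$$f=h+\sum_{j\ge1}M_j^{-200}u_{M_j}(z^{L_j}).$$

Suppose that $\Phi_m=Y_{j,n}$. Write $M=M_j$, $L=L_j$, $\Omega=\Omega^{(j)}$ and $\lambda=M^{-200}\rho^n\in[M^{-310},M^{-200}]$. The summands of $f$ with index less than $j$ lie in $\Phi_m$. Those with index greater than $j$ have a sum bounded by $2M^{-796}$. By Lemma 3.1, $f_m/\lambda$ is an element of least norm in
$$h/\lambda+v(z^L)+e+\Phi_m,\qquad\text{where }\|e\|_\infty\le M^{-50}.$$

We again check the hypotheses of Lemma 3.3. We have $|h|/\lambda\le M^{-90}$ on $\Omega$ and $|h|/\lambda\ge M^{100}$ on $\Omega^c$, which gives (i). The function $1_{\Omega^c}\operatorname{sgn}h$ is even, so it is orthogonal to $z^k$ for all $k\in\mathcal K$. Conditions (ii) and (iii) now follow from Lemma 3.2, (13) and $|\Omega|\ge1/M$.

If $j=1$, then $\Omega=\mathbb T$ and $\|\operatorname{sgn}f_m-\Gamma^{1,n}\|\le M^{-10}$. By (4) and (5), $z^{(2n+1)L}$ maximizes $F_{f_m}$ on $\mathcal T$. If $j\ge2$, then $m\ge M_{j-1}$. Lemma 3.3, (5) and (13) give
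$$F_{f_m}(z^{(2n+1)L})\ge\frac2\pi|\Omega|-2M^{-10}\ge\frac{b_j}2\ge t_{M_{j-1}}\ge t_{m+1}\sup_{g\in\mathcal T}F_{f_m}(g).$$
In both cases $z^{(2n+1)L}$ is an admissible choice for $\varphi_{m+1}$.

By induction we obtain a realization which selects only odd frequencies. Hence $\|f_m\|\ge|\hat f_m(0)|=h(0)>0$ for all $m$. $\square$

**Corollary 5.3.** *Let $t_k=(\log(k+2))^{-\gamma}$. If $0\le\gamma<1$, every realization converges for every $f\in H_1$. If $\gamma>1$, some realization fails to converge to some $f\in H_\infty$.*

*Remark 5.4.* Theorems 5.1 and 5.2 do not give a necessary and sufficient condition on $\tau$. We do not know whether the algorithm always converges when $\gamma=1$.
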